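# Quickest detection in coupled systems without signal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the detection of the earliest of $N$ change points in a system of sensors whose signals are coupled Itô processes. Delay and false alarms are measured in Kullback-Leibler units. When all sensors receive the same signal, the minimum of $N$ cumulative sum (CUSUM) rules is known to be within $\log N+o(1)$ of the optimal delay as the false alarm level $\gamma$ grows. Here no relation among the signals is assumed. A necessary and sufficient condition is given for the optimal delay to be $\log(N\gamma)-1+o(1)$, and under this condition the gap tends to zero. The condition holds for every nonzero linear state-space model, for deterministic signals and for signals of comparable strength. Over all systems, the largest asymptotic gap lies strictly between $0$ and $\log N$, and it equals $\log N-\log\log\log N+o(1)$ as $N\to\infty$.

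**Keywords:** CUSUM, quickest detection, Kullback-Leibler divergence, asymmetric signals

## I. INTRODUCTION

This paper concerns the detection of the earliest of $N$ change points, one for each sensor of a coupled system. A typical instance is a structure instrumented at $N$ locations. A fault reaches the locations at different times, and what a sensor records afterwards depends on the motion of the whole structure. The recorded signals need not be equal. Already in a noise-driven oscillator, the drift of each coordinate is, up to sign, the other coordinate, so the ratio of the signal strengths is random and unbounded.

For one sensor, Moustakides [3] proved that Page's CUSUM rule [1] is optimal for a Kullback-Leibler version of Lorden's criterion [2]; see also [4]. The minimum of $N$ CUSUMs, or $N$-CUSUM, was studied for constant drifts in [5]. Hadjiliadis, Schaefer and Poor [6] treated coupled Itô processes with the same signal in every sensor. They bounded the excess delay of the $N$-CUSUM by $\log N+o(1)$, and they raised the question of different signals. Zhang et al. [7] allowed strengths that are constant multiples of one another, and [8] allowed correlated noise with constant drifts. Both papers obtain a bounded gap for equal strengths and a vanishing gap in cases of unequal strengths. Bounded gaps in discrete time are proved in [9]. In [6]–[8] the optimal delay is bounded below by that of a single sensor, which is the origin of the term $\log N$.

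In this paper the signals are arbitrary, and the lower bounds use all sensors jointly. We characterize the systems whose optimal delay is $\log(N\gamma)-1+o(1)$ and show that for them the gap vanishes. They include the symmetric systems of [6], and also all nonzero linear models, such as the oscillator, which the earlier theorems do not cover. We then show that, for every system, the constant $\log N$ can be replaced by a smaller one. We determine the best such constant up to a term that vanishes as $N\to\infty$.

Section II formulates the problem and gives the results. Section III discusses what remains open. The lemmas are proved in the Appendix.

## II. FORMULATIONS & RESULTS

Let $N\ge2$, let $Z=(Z^{(1)},\dots,Z^{(N)})$ be the coordinate process on $C([0,\infty);\mathbb R^N)$, and let $\{\mathcal F_t\}$ be its right-continuous filtration. For change points $\tau\in[0,\infty]^N$, the observations follow
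$$dZ^{(i)}_t=\mathbf 1_{\{t>\tau_i\}}\alpha^{(i)}_t\,dt+dw^{(i)}_t. \tag{1}$$
Here the $w^{(i)}$ are independent Brownian motions. The signals $\alpha^{(i)}$ are progressively measurable and locally square integrable in $t$, and each may depend on the past of all sensors. Define the energies and log-likelihood ratios
$$C^{(i)}_t=\frac12\int_0^t(\alpha^{(i)}_s)^2ds,\qquad C_t=\sum_iC^{(i)}_t,\qquad u^{(i)}_t=\int_0^t\alpha^{(i)}_s\,dZ^{(i)}_s-C^{(i)}_t. \tag{2}$$
We write $P$ and $E$ for Wiener measure, the law under no change. A *system* is a choice of signals with two properties.

* **(A1)** For every $\tau$, the process $\exp\sum_i(u^{(i)}_t-u^{(i)}_{t\wedge\tau_i})$ is a $P$-martingale. It is then the density on $\mathcal F_t$ of a law $P_\tau$ under which (1) holds.
* **(A2)** $C_t\to\infty$, $P$-a.s.

By Beneš' criterion [11, Cor. 3.5.16], (A1) holds if $|\alpha_t|\le K(1+\max_{s\le t}|Z_s|)$ for a constant $K$. This covers the linear state-space models $\alpha_t=AZ_t$. The oscillator is the case $\alpha^{(1)}=Z^{(2)}$, $\alpha^{(2)}=-Z^{(1)}$.

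The delay of a stopping rule $T$ is measured by the energy of the signal that arrives first:
$$J(T)=\max_iJ_i(T),\qquad J_i(T)=\sup_{\tau:\ \tau_i=\min_j\tau_j<\infty}\operatorname{ess\,sup}E_\tau\big[(C^{(i)}_T-C^{(i)}_{\tau_i})^+\,\big|\,\mathcal F_{\tau_i}\big]. \tag{3}$$
As in [3], the expectation represents a Kullback-Leibler divergence, here between $P_\tau$ and the law in which sensor $i$ never changes. A maximal divergence of this kind is used for sequential tests in [10]. The optimal delay is
$$J^*(\gamma)=\inf\{J(T):\ EC_T\ge N\gamma\}, \tag{4}$$
and a rule satisfying this constraint is called *feasible*. When the signals coincide, (4) is the problem of [6], with energy counted from the first change point; see also [7, (2.6)].

The CUSUM statistics and the $N$-CUSUM rule are
$$y^{(i)}_t=u^{(i)}_t-\min_{s\le t}u^{(i)}_s,\qquad T_h=\inf\{t:\max_iy^{(i)}_t\ge h\}. \tag{5}$$
Put $f(y)=e^y-y-1$, $g(y)=f(-y)$ and $\Gamma(h)=EC_{T_h}$. Appendix A shows that in every system
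$$f(h)\le\Gamma(h)\le Nf(h),\qquad J(T_h)\le g(h), \tag{6}$$
$$J(T)\le g(\nu)\ \Longrightarrow\ EC_T\le Nf(\nu)\qquad(\nu>0). \tag{7}$$
For constant drifts, bounds like (6) appear in [8, Props. 3.1, 3.2]. By (7), a feasible rule with delay $g(\nu)$ has $\nu\ge\log\gamma$. By (6), the threshold $h_\gamma$ defined by $f(h_\gamma)=N\gamma$ gives a feasible rule. Hence
$$\log\gamma-1\le J^*(\gamma)\le J(T_{h_\gamma})\le\log(N\gamma)-1+O(\gamma^{-1}\log\gamma). \tag{8}$$
The gap of the $N$-CUSUM is
$$\Delta(\gamma)=\inf\{J(T_h):\Gamma(h)\ge N\gamma\}-J^*(\gamma).$$
If $\Gamma(h)=N\gamma$ has a solution, the infimum is attained there, so this is the quantity bounded in [6].

### A. Systems in which the gap vanishes

Let $\theta_v=\inf\{t:C_t\ge v\}$ and $\xi(h)=\Gamma(h)/f(h)-1$. Consider the condition
$$\lim_{n\to\infty}\frac1n\int_0^nP\Big(\max_i\exp y^{(i)}_{\theta_v}>\varepsilon n\Big)\,dv=0\quad\text{for every }\varepsilon>0. \tag{C}$$
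It involves only the no-change law. It says that little of the total energy is spent while some CUSUM stands near the alarm level.

**Lemma 1.** *Condition (C) holds if and only if $\xi(h)\to0$ as $h\to\infty$. If $(\alpha^{(i)})^2\le\kappa(\alpha^{(j)})^2$ for all $i,j$ and some constant $\kappa$, then $\xi(h)=O(he^{-h})$.*

The next lemma bounds the performance of every rule through the false alarm behavior of the $N$-CUSUM. Let $\eta(x)=x-x\log x$ on $[0,1]$ and $\eta(x)=1$ for $x\ge1$.

**Lemma 2.** *There are positive constants $c,K$, depending only on $N$, such that in every system, $J(T)\le g(\nu)$ with $\nu\ge K$ implies*
$$EC_T\le e^\nu\Big[1+K\eta\big(\xi(\nu+c)+\nu e^{-\nu}\big)\Big].$$

**Proof:** See Appendices B and C for the two lemmas. ∎

**Theorem 1.** *For any system, the following are equivalent:*

1. *$J^*(\gamma)=\log(N\gamma)-1+o(1)$ as $\gamma\to\infty$;*
2. *$\Gamma(h)\sim e^h$ as $h\to\infty$;*
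3. *condition (C).*

*When they hold, $J(T_{h_\gamma})-J^*(\gamma)\to0$, and hence $\Delta(\gamma)\to0$.*

**Proof:** Statements 2 and 3 are equivalent by Lemma 1. Assume 1 and take $\gamma=\Gamma(h)/N$. Then $J^*(\gamma)\le g(h)$ gives $\log\Gamma(h)\le h+o(1)$, and 2 follows from (6).

Assume 2, and let $T$ be feasible with delay $g(\nu)$. Since $\nu\ge\log\gamma$, Lemma 2 gives $\log(N\gamma)\le\nu+o(1)$ uniformly in $T$. As $g(\nu)\ge\nu-1$, statement 1 and the last assertion follow from (8). ∎

The following test for (C) refers only to the energies. Its second part requires that a sensor which has carried a fixed share of the energy does not then fall silent.

**Lemma 3.** *Condition (C) holds if all the $C^{(i)}$ are deterministic. It also holds if, for all $i$, all $\delta,K>0$ and all $r\in(0,1)$,*
$$P\big(C^{(i)}_{\theta_v}>\delta v,\ \ C^{(i)}_{\theta_v}-C^{(i)}_{\theta_{rv}}<K\big)\to0\quad\text{as }v\to\infty. \tag{9}$$

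**Proof:** See Appendix D. ∎

**Corollary 1.** *We have $J^*(\gamma)=\log(N\gamma)-1+o(1)$ and $\Delta(\gamma)\to0$ for each of the following systems:*

* *(a) $\alpha_t=AZ_t$, with any matrix $A\ne0$;*
* *(b) the signals are deterministic;*
* *(c) each energy share $C^{(i)}_t/C_t$ converges $P$-a.s.;*
* *(d) $(\alpha^{(i)})^2\le\kappa(\alpha^{(j)})^2$ for all $i,j$.*

*In case (d), which contains the setting of [6], $\Delta(\gamma)=O(\gamma^{-1}\log^2\gamma)$.*

**Proof:** (a) If row $i$ of $A$ vanishes, (9) is trivial for that $i$. Otherwise $\alpha^{(i)}$ is a nonzero multiple of a Brownian motion under $P$, so $C^{(i)}$ is strictly increasing. By Brownian scaling, the processes $(C^{(i)}_{st})_{i,t}$ and $(s^2C^{(i)}_t)_{i,t}$ have the same law for each $s>0$. This gives (A2). It also shows that the increment in (9) has the law of $v(C^{(i)}_{\theta_1}-C^{(i)}_{\theta_r})$, which tends to infinity a.s.

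(b) This is the first part of Lemma 3.

(c) Where the limiting share is zero, the first event in (9) eventually fails. Where it is positive, the increment grows linearly in $v$.

(d) By Lemmas 1 and 2, the error term in the proof of Theorem 1 is $O(\nu^2e^{-\nu})$, with $\nu\ge\log\gamma$. ∎

For proportional signals, one may instead measure all delays on a common clock, such as the average energy of [6] or the energy of one sensor as in [7]. Up to constant factors, both choices give the following problem.

**Corollary 2.** *Let $C^{(i)}=c_iC^{(1)}$, with constants $c_1=\dots=c_k=1$ and $c_i>1$ for $i>k$. The infimum of $\max_iJ_i(T)/c_i$ subject to $EC^{(1)}_T\ge\gamma$ is $\log(k\gamma)-1+o(1)$. An $N$-CUSUM with sensor-dependent thresholds attains it up to $o(1)$.*

**Proof:** Replace $\alpha^{(i)}$ by zero for $i>k$. In the resulting system, $T$ has delay at most $\max_{i\le k}J_i(T)$ and expected total energy at least $k\gamma$. Corollary 1(c) gives the lower bound.

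Conversely, let $T$ use thresholds $h_i$ with $g(h_i)=c_ig(h)$. By (13) below, $J_i(T)/c_i\le g(h)$. By (12),
$$1\le\sum_i\frac{Ef(y^{(i)}_T)}{f(h_i)}=EC^{(1)}_T\sum_i\frac{c_i}{f(h_i)}=EC^{(1)}_T\,(k+o(1))e^{-h}.$$
Thus some $h=\log(k\gamma)+o(1)$ meets the constraint. ∎

*Remark:* Condition (C) can fail. Switch on constant signals one at a time, so that the CUSUMs are brought in turn to the level $\sqrt1$, then in turn to $\sqrt2$, and so on. Then $\Gamma(h)\sim Ne^h$ by (12), and $J^*(\gamma)=\log\gamma-1+o(1)$. Both ends of (8) are therefore attained.

### B. Arbitrary systems

We now ask for the best constant that can replace $\log N$ when nothing is assumed about the signals:
$$G_N=\sup_{\text{systems}}\ \limsup_{\gamma\to\infty}\Delta(\gamma).$$
For $a>1$ and $x\in[0,a]^N$, put
$$H(x)=-\sum_ix_i\log x_i,\qquad Q(x)=a\prod_i(1-x_i/a).$$
Call $a$ *admissible* if there is $\lambda\in(0,1]$ with
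$$\lambda(1+a\log a)>N\qquad\text{and}\qquad\lambda H<Q\ \text{ on }[0,a]^N. \tag{10}$$

**Lemma 4.** *If $a$ is admissible, there is $\gamma_0(N,a)$ such that $\Delta(\gamma)\le\log a$ for all $\gamma\ge\gamma_0$ and all systems. The following values are admissible:*

* *(a) some $a<N$, for each $N\ge2$;*
* *(b) $a=N/((1-\varepsilon)\log\log N)$, for fixed $\varepsilon\in(0,1)$ and large $N$;*
* *(c) every $a\in(1,2)$ with $a\log a>1$, when $N=2$.*

**Lemma 5.** *For every $a>1$,*
$$G_N\ge\frac{\log a}{1+b},\qquad b=\frac{2a^2(1-1/a)^N}{N(N-1)}.$$
*The same lower bound holds if the $N$-CUSUM may use a different threshold in each sensor.*

**Proof:** See Appendices E and F for the two lemmas. ∎

**Theorem 2.** *For every $N\ge2$ we have $0<G_N<\log N$, and $0.35<G_2<0.57$. Moreover,*
$$G_N=\log N-\log\log\log N+o(1)\qquad\text{as }N\to\infty.$$

**Proof:** The first assertion follows from Lemmas 4(a) and 5. For $N=2$, take $a=1.765$ in Lemma 4(c) and $a=1.8$ in Lemma 5.

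The asymptotic upper bound follows from Lemma 4(b) by letting $\varepsilon\downarrow0$. For the lower bound, take $a=N/\ell$ with $\ell=\log\log N$. Then $b\le4/(\ell^2\log N)$. For large $N$, Lemma 5 gives $G_N\ge(1-b)\log a\ge\log N-\log\ell-4/\ell^2$. ∎

*Remark:* The systems used in Lemma 5 have bounded signals, each with infinite energy under every $P_\tau$. The energy assumption of [6] alone therefore does not make the gap vanish.

## III. CONCLUSIONS AND FUTURE WORKS

We have removed the assumption of signal symmetry from the analysis of the $N$-CUSUM. Under condition (C), the single threshold $f^{-1}(N\gamma)$ is optimal up to a vanishing error, however different the signals are. Without (C) the gap can be positive. Its worst value is below $\log N$, by $\log\log\log N+o(1)$ for large $N$.

The exact value of $G_N$ for fixed $N$ remains open. For signals that are not proportional, our results concern the divergence (3), and we make no claim about delay measured in real time or in average energy. Correlated noise is a further natural extension, since identity (14) below uses the independence of the noises.

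## IV. APPENDIX

### A. Basic identities and inequalities

Let $\varphi$ be $C^1$ and piecewise $C^2$, with $\varphi'(0)=0$. The running minimum in (5) moves only when $y^{(i)}=0$, so Itô's formula gives
$$d\varphi(y^{(i)})=\varphi'(y^{(i)})\alpha^{(i)}dw^{(i)}+(\varphi''\mp\varphi')(y^{(i)})\,dC^{(i)}, \tag{11}$$
with the minus sign before $\tau_i$ and the plus sign after it. We have
$$f''-f'=1,\qquad g''+g'=1,\qquad(e^yg)''-(e^yg)'=e^y.$$

Localizing (11) with $\varphi=f$ gives $EC_{T_h}\le Nf(h)$. By (A2), $T_h<\infty$ $P$-a.s. Monotone and bounded convergence then give, for every stopping time $\sigma\le T_h$,
$$EC^{(i)}_\sigma=Ef(y^{(i)}_\sigma),\qquad E\int_0^\sigma e^{y^{(i)}}dC^{(i)}=E\big[e^{y^{(i)}_\sigma}g(y^{(i)}_\sigma)\big]. \tag{12}$$
Similarly, suppose that $\tau_i=s$ and $y^{(i)}\le h$ on $[0,\sigma]$. If $\sigma$ is $P_\tau$-a.s. finite, then on $\{s<\sigma\}$
$$E_\tau[C^{(i)}_\sigma-C^{(i)}_s\mid\mathcal F_s]=E_\tau[g(y^{(i)}_\sigma)\mid\mathcal F_s]-g(y^{(i)}_s)\le g(h). \tag{13}$$
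The bound $g(h)$ holds without finiteness, by truncating $\sigma$. This proves (6).

Put $q^{(i)}=f(y^{(i)})/f(h)$. The martingale parts of the $q^{(i)}$ are orthogonal, and $\prod_i(1-q^{(i)})$ vanishes at $T_h$. The product rule gives, for $\sigma\le T_h$,
$$f(h)\,E\prod_i(1-q^{(i)}_\sigma)=E\sum_i\int_\sigma^{T_h}\prod_{j\ne i}(1-q^{(j)})\,dC^{(i)}\le\Gamma(h)-EC_\sigma. \tag{14}$$

Now let $J(T)\le g(\nu)$, and define
$$F(y)=f(y)-e^y\big(g(y)-g(\nu)\big).$$
Since $F'(y)=-e^y(g(y)-g(\nu))$, the maximum of $F$ is $F(\nu)=f(\nu)$. We claim that
$$EC^{(i)}_\sigma\le EF(y^{(i)}_\sigma)\quad\text{for all stopping times }\sigma\le T\wedge T_h\text{ and all }h, \tag{15}$$
$$E\int_{T\wedge\rho}^TdC^{(i)}\le f(\nu)P(\rho<T)\quad\text{for all stopping times }\rho. \tag{16}$$
The argument is that of Moustakides [3], applied to a restarted CUSUM.

Fix $i$ and drop this index until the end of this subsection. Set $\Lambda=e^u$. For $t>\rho$, put
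$$\hat y_t=u_t-\min_{[\rho,t]}u,\qquad K_t=\exp\big(-\min_{[\rho,t]}u\big),$$
and let both be zero for $t\le\rho$. Then $K$ is adapted, nondecreasing and left-continuous, and $K_t\Lambda_t=\mathbf 1_{\{t>\rho\}}e^{\hat y_t}$.

Let $\sigma\le T$ be a bounded stopping time with $\hat y$ bounded on $[0,\sigma]$. Apply (3) to a change at time $s$ in sensor $i$ alone. A change of measure gives
$$E\Big[\int_s^\infty\mathbf 1_{\{t<\sigma\}}\Lambda_t\,dC_t\,\Big|\,\mathcal F_s\Big]\le g(\nu)\mathbf 1_{\{s<\sigma\}}\Lambda_s=g(\nu)E[\mathbf 1_{\{s<\sigma\}}\Lambda_\sigma\mid\mathcal F_s].$$
Take $s=s_k=k2^{-n}$, multiply by $K_{s_k}-K_{s_{k-1}}$, sum over $k\ge1$ and take expectations. Monotone convergence as $n\to\infty$ yields
$$E\int_{\rho\wedge\sigma}^\sigma e^{\hat y}\,dC\le g(\nu)E[K_\sigma\Lambda_\sigma]=g(\nu)E[\mathbf 1_{\{\rho<\sigma\}}e^{\hat y_\sigma}].$$
By (11) applied to $\hat y$, the left side is $E[e^{\hat y_\sigma}g(\hat y_\sigma)]$, and also $E\int_{\rho\wedge\sigma}^\sigma dC=Ef(\hat y_\sigma)$. Therefore
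$$E\int_{\rho\wedge\sigma}^\sigma dC\le E[\mathbf 1_{\{\rho<\sigma\}}F(\hat y_\sigma)].$$
For (15), take $\rho=0$, use $F(0)>0$, and pass from $\sigma\wedge n$ to $\sigma$. For (16), use $F\le f(\nu)$ with $\sigma=T\wedge n\wedge\inf\{t:\hat y_t\ge n\}$, and let $n\to\infty$. Summing (16) over the sensors with $\rho=0$ gives (7).

### B. Proof of Lemma 1

Write $S=T_h$ and $M=\max_iq^{(i)}$. The equality in (14), with $\sigma=0$, gives
$$\Gamma(h)-f(h)=E\sum_i\int_0^S\Big[1-\prod_{j\ne i}(1-q^{(j)})\Big]dC^{(i)}.$$
The bracket lies between $M-q^{(i)}$ and $\sum_{j\ne i}q^{(j)}\le NM$. By (12),
$$E\int_0^Sq^{(i)}dC^{(i)}\le e^hg(h)/f(h)=O(h).$$
If $dC^{(i)}\le\kappa\,dC^{(j)}$ for all $i,j$, it follows that $\Gamma(h)-f(h)=O(h)$. This is the second assertion. In general, it follows that $\xi(h)\to0$ if and only if
$$I(h):=E\int_0^SM\,dC=o(e^h).$$

By a time change, the quantity in (C) equals
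$$D_n(\varepsilon)=\frac1nE\int_0^{\theta_n}\mathbf 1\{\max_ie^{y^{(i)}}>\varepsilon n\}\,dC.$$

Assume (C). Fix $\delta,K>0$ and take $n=Ke^h$. By (12) and Markov's inequality,
$$E(C_S-C_{S\wedge\theta_n})\le Nf(h)P(\theta_n<S)\le Nf(h)\Gamma(h)/n\le N^2e^h/K.$$
For large $h$, $M>\delta$ implies $\max_ie^{y^{(i)}}>\delta n/(2K)$. Hence
$$e^{-h}I(h)\le N\delta+KD_n\big(\delta/(2K)\big)+N^2/K.$$
Letting $h\to\infty$, and then $\delta\to0$ and $K\to\infty$, gives $I(h)=o(e^h)$.

Conversely, assume $I(h)=o(e^h)$ and take $e^h=Kn$. By (12) at $S\wedge\theta_n$, we have $P(S<\theta_n)\le n/f(h)$. For large $n$, $\max_ie^{y^{(i)}}>\varepsilon n$ implies $M\ge\varepsilon/(2K)$. Thus
$$D_n(\varepsilon)\le\frac n{f(h)}+\frac{2K}{\varepsilon n}I(h)\longrightarrow\frac1K.$$
Since $K$ is arbitrary, (C) holds. ∎

### C. Proof of Lemma 2

We first derive an inequality that is also used in Appendix E. Let $J(T)\le g(\nu)$, fix $a>1$, and set
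$$h=\nu+\log a,\quad S=T_h,\quad\sigma=T\wedge S,\quad p=P(S<T),\quad x_i=\exp(y^{(i)}_\sigma-\nu)\le a.$$
Write $\omega$ for any term bounded in absolute value, for $\nu\ge1$, by $\nu e^{-\nu}$ times a constant depending only on $N$ and $a$. Direct substitution gives
$$e^{-\nu}f(y^{(i)}_\sigma)=x_i+\omega,\qquad e^{-\nu}F(y^{(i)}_\sigma)=x_i-x_i\log x_i+\omega,\qquad q^{(i)}_\sigma=x_i/a+\omega.$$

The function $\bar F(y)=F(y\vee\nu)$ is $C^1$, is constant on $[0,\nu]$, and satisfies $F\le\bar F\le f(\nu)$. For $y>\nu$ we have $\bar F''-\bar F'=1-e^y<0$. By (11), $\bar F(y^{(i)})$ stopped at $T_n$ is a bounded $P$-supermartingale.

Apply (15) at $T\wedge T_n$ with $n>h$, use this supermartingale on $\{S<T\}$, and let $n\to\infty$. We obtain
$$EC^{(i)}_T\le E[\mathbf 1_{\{T\le S\}}F(y^{(i)}_\sigma)]+E[\mathbf 1_{\{S<T\}}\bar F(y^{(i)}_S)].$$
One of the CUSUMs equals $h$ at time $S$. Summing over $i$ therefore gives
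$$e^{-\nu}EC_T\le E\Big[\mathbf 1_{\{T\le S\}}\sum_i(x_i-x_i\log x_i)\Big]+p\,(N-1+a-a\log a)+\omega. \tag{17}$$

Now choose $a$, depending only on $N$, so that the coefficient of $p$ is nonpositive, and put $c=\log a$. Choose $\delta\in(0,1)$ with $N\eta(\delta)\le1$. Let $W$ be the product of the two largest $x_i$. Either all $x_i$ are at most $\delta$, or all but the largest are at most $W/\delta$. In both cases
$$\sum_i(x_i-x_i\log x_i)\le\sum_i\eta(x_i)\le1+N\eta(W/\delta).$$
Since $\eta$ is concave, (17) gives $e^{-\nu}EC_T\le1+N\eta(EW/\delta)+\omega$.

The function $\sum_iq_i+\prod_i(1-q_i)$ is nondecreasing in each variable on $[0,1]^N$. Setting all but two variables to zero shows that it is at least $1+q_jq_k$ for any $j\ne k$. By (12) and (14), its expectation at $q_\sigma$ is at most $1+\xi(h)$. Hence $EW\le a^2\xi(h)+\omega$.

The lemma follows, because $\eta$ is nondecreasing, $\eta(Kx)\le K\eta(x)$ for $K\ge1$, and $x\le\eta(x)$ on $[0,1]$. ∎

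### D. Proof of Lemma 3

It suffices to show that $v^{-1}\exp y^{(i)}_{\theta_v}\to0$ in probability for each $i$. Indeed, for $v\le n$ the integrand in (C) is at most $P(\max_i\exp y^{(i)}_{\theta_v}>\varepsilon v)$.

If the energies are deterministic, so is $t=\theta_v$, and $u^{(i)}$ has independent Gaussian increments. The process $\exp(u^{(i)}_t-u^{(i)}_{t-s})$, $0\le s\le t$, is then a martingale of mean one in its own filtration. Its maximum is $\exp y^{(i)}_t$. Doob's inequality gives $P(\exp y^{(i)}_t>\varepsilon v)\le1/(\varepsilon v)$.

Now assume (9). Let $\rho\le\sigma$ be finite stopping times, and let $\hat y$ be the CUSUM of sensor $i$ restarted at $\rho$. From $e^y\le2+2f(y)$, (11) and Fatou's lemma,
$$Ee^{\hat y_\sigma}\le2+2E(C^{(i)}_\sigma-C^{(i)}_\rho). \tag{18}$$
Taking $\rho=0$ and $\sigma=\theta_v\wedge\inf\{t:C^{(i)}_t>\delta v\}$ gives
$$P\big(\exp y^{(i)}_{\theta_v}>\varepsilon v,\ C^{(i)}_{\theta_v}\le\delta v\big)\le\frac{2+2\delta v}{\varepsilon v}.$$

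Next take $\rho=\theta_{rv}$, and let $U$ and $V$ be the increments of $u^{(i)}$ and $C^{(i)}$ over $[\rho,\theta_v]$. Then
$$y^{(i)}_{\theta_v}=\max\{\hat y_{\theta_v},\ y^{(i)}_\rho+U\}.$$
By (18), $E\exp\hat y_{\theta_v}\le2+2(1-r)v$ and $E\exp y^{(i)}_\rho\le2+2v$. The process $\exp(u^{(i)}/2+C^{(i)}/4)$ is a positive local martingale, so $Ee^{U/2+V/4}\le1$. It follows that $P(V\ge K,\ U>-K/4)\le e^{-K/8}$.

Combining these bounds with (9), we obtain
$$\limsup_{v\to\infty}P\big(\exp y^{(i)}_{\theta_v}>\varepsilon v\big)\le\frac2\varepsilon\big(\delta+1-r+e^{-K/4}\big)+e^{-K/8}.$$
Let $\delta\to0$, $r\to1$ and $K\to\infty$. ∎

### E. Proof of Lemma 4

Let $T$ be feasible with delay $g(\nu)$, and use the notation of Appendix C with an admissible $a$. By (12),
$$e^{-\nu}EC_\sigma\ge E\Big[\mathbf 1_{\{T\le S\}}\sum_ix_i\Big]+pa+\omega.$$
Subtracting this from (17) gives the first inequality below. The second is (16) with $\rho=S$, and the third is (14):
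$$\begin{aligned}
e^{-\nu}E(C_T-C_\sigma)&\le E[\mathbf 1_{\{T\le S\}}H(x)]+p(N-1-a\log a)+\omega,\\
e^{-\nu}E(C_T-C_\sigma)&\le Np,\\
e^{-\nu}(\Gamma(h)-EC_\sigma)&\ge E[\mathbf 1_{\{T\le S\}}Q(x)]+\omega.
\end{aligned}$$
Add the first two with weights $\lambda$ and $1-\lambda$, and subtract the third:
$$e^{-\nu}(EC_T-\Gamma(h))\le E[\mathbf 1_{\{T\le S\}}(\lambda H-Q)(x)]+p\big(N-\lambda(1+a\log a)\big)+\omega.$$
By (10) and compactness, the right side is at most $-\delta+\omega$, where $\delta>0$ depends only on $N$ and $a$. Since $\nu\ge\log\gamma$, it is negative for $\gamma\ge\gamma_0(N,a)$. Thus $T_h$ is feasible. As $g'\le1$, we have $J(T_h)\le g(h)\le J(T)+\log a$. Taking the infimum over $T$ gives $\Delta(\gamma)\le\log a$.

It remains to verify (10) in the three cases. Its first inequality implies $a\log a>N-1$. Then $Q(x)=0$ forces $H(x)\le(N-1)/e-a\log a<0$. So the second inequality needs checking only where $H>0$. We use $-x\log x\le1-x$, which gives
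$$\sum_ix_i\le N-H(x). \tag{19}$$

(a) Take $a=N$. Since $1+N\log N>N$, the first inequality of (10) holds for some $\lambda<1$. Where $H>0$,
$$\lambda H<H\le N-\sum_ix_i\le N\prod_i(1-x_i/N)=Q.$$
So $N$ is admissible. In the variables $x_i/a\in[0,1]$, the inequalities (10) are strict inequalities between continuous functions on a fixed compact set. They persist for $a$ slightly below $N$.

(b) Put $\ell=(1-\varepsilon)\log\log N$, $a=N/\ell$ and $\lambda=\ell/\log a$. For large $N$, we have $\lambda<1$, and the first inequality of (10) holds.

If $H>0$, then $x_i\log x_i<N/e$ for all $i$, so $x_i\le N/\log N$ for large $N$. Hence $-\log(1-x_i/a)\le\kappa x_i/a$, where $\kappa=(1-\ell/\log N)^{-1}\to1$. By (19),
$$Q\ge a\,e^{-\kappa\ell}e^{\kappa H/a}\ge e^{-\kappa\ell}H.$$
Finally, $e^{-\kappa\ell}=(\log N)^{-\kappa(1-\varepsilon)}>\lambda$ for large $N$.

(c) We may again take $\lambda<1$, so it suffices to prove $H\le Q$. With $z_i=x_i\wedge1$, we have $x_i-x_i\log x_i\le1-(1-z_i)^2/2$. Therefore
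$$Q-H\ge a-2+\tfrac12(1-z_1)^2+\tfrac12(1-z_2)^2+z_1z_2/a.$$
The right side is a convex quadratic, minimized at $z_1=z_2=a/(a+1)$. Its minimum is $(a^2-a-1)/(a+1)$. This is positive, because $a\log a>1$ implies $a>1.7$. ∎

### F. Proof of Lemma 5

Fix $\pi\in(0,1)$ with $\pi/(1-\pi)>b$. We construct one system in which $\limsup_\gamma\Delta(\gamma)\ge(1-\pi)\log a$. The lemma follows by letting $1-\pi\uparrow1/(1+b)$.

*The system.* To *run* sensor $i$ means to set $\alpha^{(i)}=\sqrt2$ and all other signals to zero, which freezes the other CUSUMs. To make a random choice, set all signals to zero for one unit of time and use the increment of $Z^{(1)}$ over that interval. Under every $P_\tau$, this increment is standard normal and independent of the past.

The system proceeds in stages $k=1,2,\dots$, with levels
$$\beta=\beta_k=3^k(1+\log a),\qquad h=h_k=\beta_k+\log a.$$
Put $h_0=0$. Stage $k$ starts with every CUSUM at most $h_{k-1}<\beta/2$ and has three steps.

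1. For $i=1,\dots,N$ in turn, run sensor $i$ until $y^{(i)}=\beta$, and toss a coin with probability $\pi$ of heads. On tails, leave the sensor at $\beta$. On heads, run it until $y^{(i)}\in\{\beta/2,h\}$. If it reaches $h$, leave it there. Otherwise repeat this step for the same sensor.
2. For $i=1,\dots,N$ in turn, run sensor $i$ until $y^{(i)}\in\{0,h\}$.
3. Choose a sensor uniformly at random and run it until its CUSUM equals $h$.

Every stage ends a.s. under every $P_\tau$. The switching times do not accumulate, since each toss takes unit time. The signals are bounded, so (A1) holds. Every CUSUM is unbounded, so every sensor has infinite energy, and (A2) holds.

Let $R$ be the end of Step 1 in stage $k$, and put $\gamma_k=EC_R/N$. By (12), $\gamma_k\ge f(\beta)\to\infty$. We compare the rule $R$ with the $N$-CUSUM at the level $\gamma_k$.

*The delay of $R$.* Let the first change occur in sensor $i$ at time $s$, and work on $\{s<R\}$. If $y^{(i)}_s\ge\beta/2$, then (13) bounds the conditional delay by $g(h)-g(\beta/2)\le\beta/2+\log a$. This is less than $g(\beta)$ for large $k$.

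If $y^{(i)}_s<\beta/2$, a new toss for sensor $i$ in stage $k$ is still to come. With conditional probability $1-\pi$ it shows tails, and then $y^{(i)}_R=\beta$. In any case $y^{(i)}_R\le h$. By (13), for large $k$,
$$J^*(\gamma_k)\le J(R)\le(1-\pi)g(\beta)+\pi g(h). \tag{20}$$

*The threshold $h$ is not feasible.* The time $S=T_h$ falls in stage $k$. By (12),
$$e^{-\beta}(\Gamma(h)-EC_R)=EX,\qquad X=e^{-\beta}\sum_i\big[f(y^{(i)}_S)-f(y^{(i)}_R)\big].$$
Under $P$, $\exp y^{(i)}$ is a local martingale while $y^{(i)}>0$. So a run from $\beta$ reaches $h$ before $\beta/2$ with probability tending to $1/a$, and the same holds with $0$ in place of $\beta/2$. In Step 1 the sensors are therefore left at $h$ independently, each with probability tending to a number $p$ given by
$$\frac p{1-p}=\frac\pi{a(1-\pi)}.$$

Suppose that sensor $j$ is the first to be left at $h$. Sensors $1,\dots,j$ then have the same values at $S$ and $R$. The others are below $\beta/2$ at $S$ and at least $\beta$ at $R$. Hence $X\le-(N-j)+o(1)$.

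Suppose instead that all sensors are left at $\beta$. Let $j$ be the first sensor to reach $h$ in Step 2, with $j=N$ if none does. Then $X=a-j+o(1)$. The conditional mean of $j$ tends to $a(1-(1-1/a)^N)$, so that of $X$ tends to $a(1-1/a)^N$.

Combining the two cases,
$$\begin{aligned}
\limsup_kEX&\le(1-p)^Na(1-1/a)^N-\sum_{j=1}^N(1-p)^{j-1}p\,(N-j)\\
&\le(1-p)^N\Big[a(1-1/a)^N-\frac\pi{a(1-\pi)}\cdot\frac{N(N-1)}2\Big]<0,
\end{aligned}$$
by the choice of $\pi$. Thus $\Gamma(h)<N\gamma_k$ for large $k$.

*The delay of a feasible $N$-CUSUM.* Let $T'$ be an $N$-CUSUM with thresholds $l_1,\dots,l_N$ that is feasible for $\gamma_k$. By the last step, $l_i>h$ for some $i$. Also $l_j>\beta$ for every $j$. Otherwise $T'\le R$, and $C_{T'}<C_R$ whenever the first toss for sensor $j$ in stage $k$ shows heads, which contradicts feasibility.

With positive probability, all sensors are left at $\beta$ in Step 1, all return to zero in Step 2 without an alarm, and sensor $i$ is chosen in Step 3. Fix $\varepsilon>0$. By path continuity, there are a rational $s$ and an event in $\mathcal F_s$ of positive probability on which this last run is in progress, no alarm has occurred, and $y^{(i)}_s<\varepsilon$.

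On that event, $T'$ cannot stop before $y^{(i)}$ reaches $h$. Applying (13) to a change at $s$ in sensor $i$ alone gives $J(T')\ge g(h)-g(\varepsilon)$. Letting $\varepsilon\to0$ and using (20),
$$J(T')-J^*(\gamma_k)\ge(1-\pi)\big(g(h)-g(\beta)\big)\longrightarrow(1-\pi)\log a.\qquad∎$$

## REFERENCES

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[3] G. V. Moustakides, "Optimality of the CUSUM procedure in continuous time," *Ann. Statist.*, vol. 32, pp. 302–315, 2004.

[4] A. Chronopoulou and G. Fellouris, "Optimal sequential change-detection for fractional diffusion-type processes," arXiv:1102.0598.

[5] O. Hadjiliadis, H. Zhang and H. V. Poor, "One shot schemes for decentralized quickest change detection," *IEEE Trans. Inform. Theory*, vol. 55, pp. 3346–3359, 2009.

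[6] O. Hadjiliadis, T. Schaefer and H. V. Poor, "Quickest detection in coupled systems," *Proc. 48th IEEE Conf. Decision and Control*, 2009; arXiv:0910.4688.

[7] H. Zhang, O. Hadjiliadis, T. Schäfer and H. V. Poor, "Quickest detection in coupled systems," *SIAM J. Control Optim.*, vol. 52, 2014; arXiv:1403.3931.

[8] H. Zhang, N. Rodosthenous and O. Hadjiliadis, "Robustness of the $N$-CUSUM stopping rule in a Wiener disorder problem," *Ann. Appl. Probab.*, vol. 25, pp. 3405–3433, 2015.

[9] G. Fellouris and G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," *IEEE Trans. Inform. Theory*, vol. 62, 2016; arXiv:1410.3815.

[10] G. Fellouris and A. G. Tartakovsky, "Nearly minimax one-sided mixture-based sequential tests," arXiv:1110.0902.

[11] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
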